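# A LOWER BOUND FOR POINTWISE NEWTON METHODS IN OPTIMAL CONTROL WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley and Sachs obtained every q-order below two for a pointwise projected Newton method with one bounded control. We show that this does not extend to three controls in a circular cone. We consider deterministic methods that combine the data by pointwise arithmetic, sign tests, and square roots, and that are steered by exact integrals and suprema. For every countable family of such methods we construct one strongly convex linear-quadratic problem, with Lipschitz data and a single junction, on which no member has r-order greater than one per step. For methods that store boundedly many functions, accuracy $\epsilon$ requires of the order of $(\log\log(1/\epsilon))^2$ steps, and a locally convergent method attains this bound.

**Key words.** projected Newton iteration, optimal control, order of convergence, lower bounds, monodromy

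**AMS(MOS) subject classifications.** 49M15, 65K10, 68Q17, 12F10

## 1. Introduction.

When the set of admissible control values has an explicit projection, it is natural to look for a fast method that needs only this projection, linear solves, and pointwise formulas. In finite dimensions Bertsekas [4] gave such a method for bounds. Under suitable regularity assumptions, quadratic convergence is also known for second order cone constraints [9].

For control of ordinary differential equations there are two approaches. Sequential quadratic programming converges quadratically for convex control constraints under a coercivity assumption [5], but each subproblem is again a constrained control problem. Kelley and Sachs [10] avoided such subproblems. Their iteration consists of a threshold test, a linear boundary value problem, a projection, and a smoothing step. For one bounded control, under second order and nondegeneracy assumptions, they proved

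$$\|e_+\|\le K_N\|e_c\|^{2\bar p},\qquad 1/2<\bar p<1. \tag{1.1}$$

Semismooth Newton methods [7], [15] extended this line of work; see [8] for a recent result on linear systems. The negative results in function space that we know, such as [12], concern particular algorithms.

The proof of (1.1) uses the fact that the Hessian $H_{uu}$ of the Hamiltonian is a number, so that the Euclidean projection is also the projection in the metric of $H_{uu}$. We ask whether any pointwise method keeps an order above one when this fails. Let $m\ge3$ and

$$K=\{u=(u_0,\bar u)\in R\times R^{m-1}\mid u_0\ge|\bar u|\}.$$

Projection onto $K$ costs one square root. The problems we consider are

$$\begin{aligned}&\text{minimize }\ \tfrac12|x(1)|^2+\int_0^1\left(\tfrac12u^TQu-a(t)^TBu\right)dt\\ &\text{subject to }\ \dot x=Bu,\quad x(0)=x_0\in R^2,\quad u(t)\in K,\end{aligned}\tag{1.2}$$

with a fixed positive diagonal matrix $Q$ and a fixed matrix $B$.

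Section 2 defines pointwise methods. A step applies one operation at all times $t$, and the method may then read the integral and the supremum of the result. The operations are arithmetic, sign tests, and extraction of roots of polynomials of degree at most

$$r_m=2\ \text{ if } m=3,\qquad r_m=2m-3\ \text{ if } m\ge4 .$$

Let $\epsilon_n$ be the error in the control after $n$ steps. Given countably many such methods, Theorem 5.1 provides one problem (1.2) on which each of them satisfies

$$\epsilon_n\ge\exp(-\exp(Cn^{2/3})).$$

Hence no iteration with boundedly many steps satisfies (1.1), or has any r-order above one, on all these problems. For methods that store boundedly many functions, $n^{2/3}$ improves to $n^{1/2}$. Theorem 6.1 shows that this exponent is attained locally and that $r_m$ cannot be increased.

The closest lower bound known to us is Renegar's $\log\log(1/\epsilon)$ bound for approximating polynomial zeros by arithmetic operations [13]. Galois groups were used to exclude exact solution of optimization problems in [1], and with roots of bounded degree in [2]. Such obstructions are compatible with quadratic convergence. Indeed, if the costate of (1.2) were known, $O(\log\log(1/\epsilon))$ steps would suffice. Our point is that the pointwise problem must be solved afresh on each of about $\log\log(1/\epsilon)$ scales around the junction, because work done before the junction is located cannot be reused.

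Section 3 studies the pointwise minimizer. Section 4 contains the lemmas that lead to Theorem 4.5, which makes the last statement precise. It borrows the monodromy proof of the Abel–Ruffini theorem [11] and the use of Wronskians to count zeros [16]. Section 5 proves the lower bound with the indistinguishability argument of information-based complexity [14]. Section 6 gives the matching algorithm, and Section 7 discusses the assumptions.

## 2. Notation.

Let $d=2m-2$. Fix distinct positive numbers $q_1,\dots,q_{m-1}$ and set

$$Q=\operatorname{diag}(1,q_1,\dots,q_{m-1}),\qquad Bu=(b^T\bar u,\ u_0)^T.$$

The vector $b$ is chosen in Lemma 3.1. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $Q$ and $B$. For $\xi\in R^2$ define

$$S(\xi)=\operatorname*{argmin}_{u\in K}\left(\tfrac12u^TQu-\xi^TBu\right),\qquad G(\xi)=BS(\xi).$$

Both maps are Lipschitz continuous and positively homogeneous, and $G$ is monotone. The costate of (1.2) is a constant $p^*$. It is the unique zero of

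$$\Phi(p)=p-x_0-\int_0^1G(a(t)-p)\,dt,$$

and the optimal control is $u^*=S(a-p^*)$.

**ASSUMPTION 2.1.** *The function $a=(a_1,a_2)$ is Lipschitz continuous, with $1/2\le\dot a_1\le2$ and $|\dot a_2|\le\dot a_1$ almost everywhere. There is $t^*\in(0,1)$ with $a(t^*)=p^*$.*

A *program of degree $r$* extends a list of real functions, one *instruction* at a time. An instruction appends a real constant, or the result of applying one of the following operations pointwise to earlier functions:

- addition, subtraction, multiplication, or division, with $v/0=0$;
- the sign function;
- for a specified $l$, the $l$th smallest real root of a monic polynomial of degree at most $r$ with the given coefficients, with value $0$ if there is no such root.

**DEFINITION 2.1.** *A pointwise method of degree $r$ starts with $\phi_1=a_1$ and $\phi_2=a_2$. In step $n\ge3$ it forms $\phi_n$ by one instruction. The instruction is chosen by an arbitrary deterministic rule from $x_0$ and the observations*

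$$\int_0^1\phi_l\,dt,\qquad \operatorname{ess\,sup}\phi_l,\qquad l<n.$$

*The integral of a nonintegrable function is reported as undefined. The method has width $k$ if, in every run and for every $n$, at most $k$ of $\phi_1,\dots,\phi_n$ are arguments of instructions after step $n$.*

We let $\epsilon_n$ be the smallest $L^\infty$ distance from $u^*$ to a function whose components are among $\phi_1,\dots,\phi_n$. Computation with scalars and storage of scalars are free. A starting point is regarded as part of the method.

## 3. The Pointwise Minimizer.

Let $\alpha_\nu=1/(1+q_\nu)$, $\kappa_\nu=\alpha_\nu^2b_\nu^2$, and

$$R(\mu)=\sum_{\nu=1}^{m-1}\frac{\kappa_\nu}{(\mu-\alpha_\nu)^2}.$$

**LEMMA 3.1.** *There is $b$ with positive components such that $|b|>2$, $\sum b_\nu^2/q_\nu^2>4$, the complex zeros of $R'$ are simple, and the values of $R$ at these zeros are distinct and of modulus greater than one.*

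*Proof.* For positive $\kappa$ the numerator of $R'$ has degree $3(m-2)$ and does not vanish at any $\alpha_\nu$. Its zeros are simple unless $\kappa_1$ is one of the finitely many critical values of $-(\mu-\alpha_1)^3\sum_{\nu\ge2}\kappa_\nu(\mu-\alpha_\nu)^{-3}$.

Near a vector $\kappa$ with simple zeros, the critical values of $R$ are analytic in $\kappa$. The value at the critical point $\mu$ has the nonzero gradient $((\mu-\alpha_\nu)^{-2})_\nu$. Distinct points $\mu,\mu'$ give distinct gradients, since otherwise $\mu+\mu'=2\alpha_1=2\alpha_2$. Hence the critical values are distinct and nonzero for almost every nearby $\kappa$. Now multiply $b$ by a large number. □

We fix this $b$. Let $\mathcal C=\{\xi\mid \xi_1\ne0,\ |\xi_2|\le2|\xi_1|\}$ and

$$\chi(\lambda)=(1-\lambda)\Big(\sum_\nu b_\nu^2(q_\nu+\lambda)^{-2}\Big)^{1/2}.$$

The functions $(1-\lambda)/(q_\nu+\lambda)$ have a common sign and negative derivatives, so $\chi'<0$ on $(0,\infty)$. Also $\chi(0)>2$ and $\chi(\infty)<-2$. For $\xi\in\mathcal C$ there is therefore a unique $\lambda>0$ with

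$$\chi(\lambda)=\xi_2/|\xi_1|,\tag{3.1}$$

and $u=S(\xi)$ is given by

$$u_\nu=\frac{\xi_1b_\nu}{q_\nu+\lambda},\qquad u_0=|\bar u|.\tag{3.2}$$

Indeed, $Qu-B^T\xi=\lambda(u_0,-\bar u)$ belongs to $K$ and is orthogonal to $u$. In particular $S$ is analytic near $\mathcal C$, and $\lambda$ stays in a compact subset of $(0,\infty)$.

Put $g(\sigma)=G(\sigma,1)$ for $\sigma\ge1$. With $\mu=u_0=1/(1-\lambda)$, equations (3.1) and (3.2) give

$$\sigma^2R(\mu)=1,\qquad g=\Big(\sigma\sum_\nu\frac{\alpha_\nu b_\nu^2\,\mu}{\mu-\alpha_\nu},\ \mu\Big).\tag{3.3}$$

Clearing denominators yields a monic equation of degree $d$ for $\mu$. Let $\Sigma$ consist of $0$ and those $\sigma$ for which $\sigma^{-2}$ is one of the critical values in Lemma 3.1. Then $\Sigma$ lies in the open unit disc, and $\mu$ and $g$ continue analytically along every path in $\mathbb C\setminus\Sigma$.

**LEMMA 3.2.** *The monodromy group of the $d$ branches of $\mu(\sigma)$ contains the alternating group $A_d$.*

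*Proof.* The finite branch values of $R$, as a map of the Riemann sphere, are the values in Lemma 3.1 and the value $0$, which is taken doubly at $\infty$. Each contributes a transposition. These transpositions generate a transitive group, which must be $S_d$. So the Galois group over $\mathbb C(\sigma^2)$ is $S_d$, and the group over $\mathbb C(\sigma)$ has index at most two in it. □

We also need to separate the branches of the functions

$$w=\sum_{l=0}^n\beta_l\,\ell^Tg^{(l)},\qquad n\ge1,\quad \max_l|\beta_l|=1,\quad \ell\in R^2,\quad|\ell|=1.\tag{3.4}$$

**LEMMA 3.3.** *There is $\varrho_0\in(0,1/2)$ with the following property. For each $w$ as in (3.4) there is $\sigma_b\in\Sigma$ such that every circle $|\sigma-\sigma_b|=\varrho\in[\varrho_0,2\varrho_0]$ contains a point where two branches of $w$ differ by at least $\exp(-Cn^3)$.*

*Proof.* Let $\sigma_b\in\Sigma\setminus\{0\}$ and $\zeta=\sigma-\sigma_b$. Two branches of $\mu$ have the form $\mu_b\pm c_b\zeta^{1/2}+\cdots$ with $c_b\ne0$. The partial derivative with respect to $\mu$ of the expression for $g$ in (3.3) is $(-\sigma R(\mu),1)=(-1/\sigma,1)$. Hence

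$$\ell^T(g_+-g_-)=\zeta^{1/2}\sum_{e\ge0}U_e\zeta^e,\qquad U_0=2c_b(\ell_2-\ell_1/\sigma_b),\qquad |U_e|\le C^{e+1}.$$

Replacing $\sigma_b$ by $-\sigma_b$ if needed, we have $|U_0|\ge c$. Take $\varrho_0$ so small that these expansions hold for $|\zeta|\le3\varrho_0$ and that this disc contains no other point of $\Sigma$.

Write $[z]_l=z(z-1)\cdots(z-l+1)$. For $0\le l\le n$, the coefficient of $\zeta^{1/2-l}$ in $w_+-w_-$ is

$$\sum_{e=l}^n\beta_e\,U_{e-l}\,[e-l+\tfrac12]_e .$$

This is a triangular linear map of $\beta$. Its diagonal entries have modulus at least $c/4$, and all entries have modulus at most $(Cn)^n$. So one of these coefficients has modulus at least $\exp(-Cn^3)$. Cauchy's estimate for $\zeta^{-1/2}(w_+-w_-)$ completes the proof. □

## 4. Approximation near an Unknown Junction.

We will show that a long program, fixed in advance, helps to approximate only a few translates of $g$. We begin with a classical estimate for multivalent functions.

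**LEMMA 4.1.** *Let $f$ be holomorphic and zero free in the disc of radius $\varrho$ about $\sigma$. If $f$ takes all but finitely many values at most $V\ge1$ times, then $|f'(\sigma)/f(\sigma)|\le CV/\varrho$.*

*Proof.* By Bloch's theorem the image of $\log f$ contains a disc of radius $c\varrho|f'(\sigma)/f(\sigma)|$. If this radius exceeded $\pi V$, then $f$ would take an open set of values at least $V+1$ times. □

Let $\Omega=\{|\sigma|<6\}$ and let $\mathcal M$ be the field of meromorphic functions on $\Omega$. For a finite family $\varphi$ of holomorphic functions on $\Omega$, let $W_\Lambda$ be the space of functions that are polynomials in $\varphi$ of degree at most $\Lambda$.

A *chain over $\varphi$* is a list of analytic functions on an interval in $\Omega$. Each member is a constant, or is obtained from $\varphi$ and earlier members by an arithmetic operation or as a root of a monic polynomial of degree at most $d$. Divisors must not vanish identically.

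**LEMMA 4.2.** *Let $F$ be a polynomial of degree at most $L\ge1$ in $\varphi$ and the members of a chain of length $M$. Then $F$ satisfies a nontrivial polynomial equation of degree at most $D=d^M$ with coefficients in $W_{LD^22^M}$.*

*Proof.* Give the members of $\varphi$ weight one. We show by induction that $\varphi$ and the first $l$ members of the chain can be written as fractions $v_\nu/v_0$ with a common denominator. Here all $v_\nu$ are polynomials of weight at most $2^l$ in $\varphi$ and in auxiliary functions, one for each root.

An arithmetic operation at most doubles the bound on the weights. If $y^e+\sum_{\nu=1}^e(v_\nu/v_0)y^{e-\nu}=0$, introduce $\omega=v_0y$ and give it the current bound as its weight. Then

$$\omega^e=-\sum_{\nu=1}^ev_\nu v_0^{\nu-1}\omega^{e-\nu},$$

and substitution of this relation does not increase weights. Thus every polynomial of weight at most $\Lambda$ is a combination of at most $D$ fixed monomials in the auxiliary functions, with coefficients in $W_\Lambda$.

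Write $F=v/v_0^L$. The $D+1$ functions $v^ev_0^{L(D-e)}$, $0\le e\le D$, have weight at most $DL2^M$. Their coefficient vectors are linearly dependent over the integral domain $\mathbb C[\varphi]$. Cramer's rule gives a dependence whose coefficients are minors of order at most $D$. Divide it by $v_0^{LD}$. □

**LEMMA 4.3.** *Let $y$ be analytic on an interval $J\subset[3,4]$ and belong to a field obtained from $\mathcal M$ by finitely many extensions of degree at most $r_m$. Let $w$ be as in (3.4). Assume that $y$ and $y-w$ satisfy nontrivial equations of degree at most $D$ with coefficients in $W_\Lambda$, and that no nonzero member of $W_{2D\Lambda}$ has more than $V\ge1$ zeros in $\Omega$. If $|y-w|\le\eta$ on a set $E\subset J$ of measure $\tau>0$, then*

$$\eta\ge\exp\left(-Cn^3-CDV^2\log(2V/\tau)\right).$$

*Proof.* Let $f=y-w$, and let $P_y$ and $P_f$ be the two polynomials. Let $Z$ consist of $\Sigma$ and the zeros in $\Omega$ of three functions:

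- the leading coefficient of $P_y$;
- a nonzero minor of maximal order of the Sylvester matrix of $P_y$ and its derivative;
- the lowest nonzero coefficient of $P_f$.

Then $|Z|\le CV$. Off $Z$ the number of distinct roots of $P_y$ is constant, so the roots are locally holomorphic. Hence $y$ and $f$ continue along every path in $\Omega\setminus Z$.

Unless $f\equiv0$, its continuations have no zeros off $Z$. For all but finitely many $z$, the function $P_f(\cdot,z)$ is a nonzero member of $W_\Lambda$. Lemma 4.1 therefore gives

$$|f'(\sigma)|\le CV|f(\sigma)|\Big(1+\sum_{z\in Z}\frac1{|\sigma-z|}\Big),\qquad|\sigma|\le4,\tag{4.1}$$

on every branch. This also holds if $f\equiv0$.

We next choose paths. Let $\delta=c\tau/V$ with $c$ small. There is $\sigma_0\in E$ at distance at least $\delta$ from $Z$. One of the circles in Lemma 3.3 also has distance at least $\delta$ from $Z$; let $\sigma_1$ be the point on it given by that lemma.

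Fix polygonal loops in $|\sigma|\le2$, based at $2$, that generate the fundamental group of $\mathbb C\setminus\Sigma$. Join them to $\sigma_0$ by a segment. Consider also the path with vertices $\sigma_0,2,\sigma_1$. Move all interior vertices independently and uniformly in discs of a small fixed radius. This preserves the classes of the loops.

Given $z\in Z$, a random vertex is within $\delta$ of $z$ with probability at most $C\delta^2$. A segment with one end at distance at least $\delta$ from $z$, and the other end random, passes within $\delta^2$ of $z$ with probability at most $C\delta$. Since $C|Z|\delta<1$, we can choose the vertices so that all segments stay at distance at least $\delta^2$ from $Z$. By (4.1), continuation along any one of these paths, in either direction, multiplies $|f|$ by at most

$$\exp(CV^2\log(1/\delta)).\tag{4.2}$$

Let $\Gamma$ be the free group on the loops. Continuation maps $\Gamma$ onto a subgroup $\Gamma_y$ of the Galois group of $y$ over $\mathcal M$, and onto the monodromy group $\Gamma_\mu\supset A_d$. The normal closure of the given tower is obtained by successively splitting polynomials of degree at most $r_m$. Hence $\Gamma_y$ has a subnormal series whose factors embed in $S_{r_m}$.

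This property passes to subgroups and quotients. It fails for $A_d$, because $3$ divides $|A_4|$, and for $d\ge6$ the group $A_d$ is simple of order greater than $(d-1)!$. So $\Gamma_\mu$ is not a quotient of $\Gamma_y$, and the kernel of $\Gamma\to\Gamma_y$ has nontrivial image in $\Gamma_\mu$. This image is normal in a doubly transitive group, so it is transitive.

Consequently, for every branch $\mu_\nu$, the pair of germs $(y,\mu_\nu)$ lies in the orbit of $(y,\mu)$. The orbit has at most $Dd$ elements, so each is reached by a word of length less than $Dd$. Follow such a word and then the path to $\sigma_1$. By (4.2), a single continuation of $y$ satisfies

$$|y(\sigma_1)-w_\nu(\sigma_1)|\le\eta\exp(CDV^2\log(1/\delta))$$

for all branches $w_\nu$. Comparison with Lemma 3.3 completes the proof. □

In the rest of this section $i$ is a large integer, and $N$ denotes a bound of the form $\exp(i^C)$. The constant in it may be increased a bounded number of times. We call a set *tame* if it lies in a space of dimension at most $Ci^2$ and is described, without quantifiers, by the signs of at most $N$ real polynomials of degree at most $N$. A function is tame if its graph is.

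We use quantifier elimination in the following form [3, Theorem 14.16]. Consider a formula with a bounded number of quantifier blocks, $v$ variables, and $s$ polynomials of degree at most $e$, where $v,s,e\ge2$. It is equivalent to a formula without quantifiers in which the number and degrees of the polynomials are at most $(se)^{v^C}$. Thus sets defined from tame sets with boundedly many blocks of $O(i^2)$ quantifiers are tame. We need three consequences.

**(T1)** The functions computed by a program of degree $r_m$ and length $O(i^2)$ are tame, jointly in the input and the constants. A tame subset of the line is a union of at most $N$ intervals and points.

**(T2)** A tame function $f$ on an interval satisfies a nontrivial equation $P(s,f(s))=0$ of degree at most $N$. To obtain it, multiply the nonzero polynomials that describe the graph. Exclude the end points, the discontinuities, and the singularities and isolated zeros of the branches of $P=0$. These are at most $N$ complex points. In a disc centered on the interval that avoids them, $f$ extends holomorphically, and it is either identically zero or satisfies the assumptions of Lemma 4.1 with $V=N$.

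**(T3)** A tame family of nonempty sets $F_\vartheta$ has a tame selection. Indeed, $\overline F_\vartheta\setminus F_\vartheta$ has smaller dimension than $F_\vartheta$. Hence

$$\min\{1,\operatorname{dist}(\pi,\overline F_\vartheta\setminus F_\vartheta)\}/(1+|\pi|^2)$$

has a positive maximum over $\pi\in\overline F_\vartheta$, attained on a compact subset of $F_\vartheta$. The lexicographically first maximizer is defined with boundedly many blocks.

**LEMMA 4.4.** *Let $\varphi$ consist of the identity and $k\le i^2$ tame functions on an interval $\Theta$. Let $\Lambda\ge1$ be an integer and $v=(\Lambda+1)^{k+1}$. If $|\Theta|\ge N\exp(Cv^2)$, then there is $\vartheta_1$ with $[\vartheta_1-30,\vartheta_1+30]\subset\Theta$ such that $\varphi$ extends holomorphically from this interval to $|s-\vartheta_1|\le30$, and every nonzero member of $W_\Lambda$ has at most $Cv^2$ zeros in $|s-\vartheta_1|\le7$.*

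*Proof.* By (T2), on a subinterval of length $|\Theta|/N$ the members of $\varphi$ are branches of algebraic functions. They generate the function field of a compact Riemann surface. After enlarging $N$, each of them has degree at most $N$ on this surface, and $ds$ has at most $N$ zeros. The degree is subadditive under sums and products, and $\deg(df/ds)\le2\deg f+N$.

Choose a basis $e_1,\dots,e_{v'}$ of $W_\Lambda$ consisting of monomials, so that $v'\le v$. Let $\Delta_l$ be the Wronskian of $e_1,\dots,e_l$, and let $\Delta_0=1$. These functions are nonzero and have degree at most

$$N_1=v!\,v\,2^v(\Lambda+1)N.$$

If $|\Theta|\ge CNvN_1^2$, the subinterval contains a point $\vartheta_1$ whose distance from its ends, from the singularities of $\varphi$, and from the zeros of all $\Delta_l$ is a large multiple of $N_1$. By Lemma 4.1, the functions $\gamma_l=\Delta_l'/\Delta_l-\Delta_{l-1}'/\Delta_{l-1}$ satisfy $|\gamma_l|\le1$ for $|s-\vartheta_1|\le30$.

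For $f=f_0\in W_\Lambda$ define $f_l=f_{l-1}'-\gamma_lf_{l-1}$. Then $f_l$ is the Wronskian of $e_1,\dots,e_l,f$ divided by $\Delta_l$, so $f_{v'}=0$. Apply Gronwall's inequality to this system, and then Cauchy's estimate on the discs of radii $1-l/v$. We obtain

$$\max_{|s-\vartheta_1|\le30}|f|\le e^{60}\max_{l<v'}|f_l(\vartheta_1)|\le e^{60}(v+1)^v\max_{|s-\vartheta_1|\le1}|f|.$$

Jensen's formula, centered at a point where the last maximum is attained, bounds the number of zeros. □

Now let $f_1,\dots,f_n$ be the functions of a program of degree $r_m$ with input $f_1(s)=s\in R$. We call them the *old* functions. A point $\vartheta$ is *$(j,k,\eta)$-exposed* if the program can be continued by $j$ instructions, which use at most $k$ old functions as arguments, so that

$$\int_3^4|y(\vartheta+\sigma)-\ell^Tg(\sigma)|\,d\sigma\le\eta$$

for some unit vector $\ell$ and some linear combination $y$ of all $n+j$ functions. The continuation, its constants, and the coefficients may depend on $\vartheta$.

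**THEOREM 4.5.** *There are $c_*\in(0,1)$ and $i_0$ such that the following holds. Let $i\ge i_0$, $n\le i^2$, $\eta=2^{-8^{i-1}}$, and*

$$(k+1)(j+\log_2i)\le c_*i.\tag{4.3}$$

*Then any set of $(j,k,\eta)$-exposed points with mutual distances at least $1/\eta$ has fewer than $\eta^{-2}$ elements.*

*Proof.* Assume the contrary. We first find a long interval of points that can all be served in the same way.

At an exposed point, replace $\ell$ by a member of a fixed $\eta$-net of the circle with at most $7/\eta$ elements. The error is then at most $C\eta$ on a tame subset of $[3,4]$ of measure at least $1/2$. This subset contains a closed cell $J$ of a fixed uniform partition of $[3,4]$ into at most $N$ cells.

A *pattern* consists of $\ell$, $J$, and the $j$ instructions without the values of their constants. There are at most $N/\eta$ patterns. For a given pattern, let $\pi$ be the vector of constants and coefficients. The set of $\vartheta$ for which some $\pi$ satisfies

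$$|y_\pi(\vartheta+\sigma)-\ell^Tg(\sigma)|\le C\eta\quad\text{for all }\sigma\in J\tag{4.4}$$

is tame, so it has at most $N$ components. Since $N^2/\eta<\eta^{-2}$ for large $i$, two of our points lie in one component for one pattern. Fix that pattern. By (T3) there is a tame function $\pi(\vartheta)$ that satisfies (4.4) on an interval $\Theta$ of length $1/\eta$.

Let $\varphi$ consist of the identity and the old functions used as arguments. Put $\Lambda_0=(i2^j)^{C_0}$, where the integer $C_0$ is fixed below independently of $c_*$. With $c_*=1/(3C_0+3)$, condition (4.3) gives

$$v=(\Lambda_0+1)^{k+1}\le2^{i/3}.$$

For large $i$, Lemma 4.4 applies with $\Lambda=\Lambda_0$ and provides a point $\vartheta_1$.

The other old functions enter $y_\pi$ only linearly, and we remove them by differentiating in $\vartheta$. Define

$$\Psi(s,\vartheta)=y_{\pi(\vartheta)}(s)-\ell^Tg(s-\vartheta).$$

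Write $J=[\sigma',\sigma'+2\tau]$, so that $\tau\ge1/N$. By (4.4), $|\Psi|\le C\eta$ on the square

$$s\in\vartheta_1+\sigma'+[\tau,2\tau],\qquad\vartheta\in\vartheta_1+[0,\tau].$$

For each $s$, apply (T2) to $\Psi(s,\cdot)$. On at least half of the $\vartheta$-interval, the distance to the excluded points is at least $\tau/(4N)$. About such a point, Lemma 4.1 gives $|\Psi|\le C\eta$ on a complex disc of radius $c\tau/N^2$. By Cauchy's estimate, after enlarging $N$,

$$|\partial_\vartheta^l\Psi(s,\vartheta)|\le N\eta,\qquad0\le l\le n.\tag{4.5}$$

The *case* of an instruction records the value of a sign, whether a divisor vanishes, or the existence and multiplicity of a root. All our functions are semialgebraic. So near almost every point of the square, $\pi$ and the new functions are analytic and the cases of the new instructions are constant.

By Fubini's theorem there are $\vartheta_2$ and a set $E$ of measure at least $\tau/2$ such that this regularity and (4.5) hold on $E\times\{\vartheta_2\}$. By (T1) and (T2) we may shrink $E$, keeping its measure at least $1/N$, so that it lies in an interval $J'$ on which the new functions for $\vartheta=\vartheta_2$ are analytic and their cases are constant.

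Let $A(\vartheta)\in R^n$ be the vector of coefficients of the old functions in $y_{\pi(\vartheta)}$. Since $n+1$ vectors in $R^n$ are dependent, there is $\beta$ with

$$\max_l|\beta_l|=1,\qquad\sum_{l=0}^n(-1)^l\beta_lA^{(l)}(\vartheta_2)=0.$$

Apply $\sum(-1)^l\beta_l\partial_\vartheta^l$ to $\Psi$ at $\vartheta_2$, and put $\sigma=s-\vartheta_2$. The old part disappears, and (4.5) gives

$$|\tilde y-w|\le N\eta\quad\text{on }E.\tag{4.6}$$

Here $w$ has the form (3.4), and $\tilde y$ is a linear combination of the $\vartheta$-derivatives, of order at most $n$, of the new functions.

We now represent $\tilde y$ by a chain on $J'$. Replace signs and default values by constants. Regard a root of multiplicity $e$ as a simple root of the $(e-1)$st derivative of its polynomial. Append the reciprocals of the divisors and of the derivatives of the polynomials at these simple roots. The result is a chain over $\varphi$ of length $O(j)$, with roots of degree at most $r_m$.

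By the product and quotient rules and implicit differentiation, the $\vartheta$-derivative of each member is a polynomial of degree $O(j)$ in $\varphi$ and the chain. Its coefficients depend only on $\vartheta$. Hence $\tilde y$ agrees on $E$ with one polynomial of degree at most $Cn(j+1)$ in $\varphi$ and the chain. We use this polynomial to define $\tilde y$ on $J'$. Then $\tilde y$ lies in a field of the kind required in Lemma 4.3.

The same differentiation rules, applied to (3.3), express $w$ as a polynomial of degree at most $Cn$ in $\sigma$ and a chain of bounded length. By Lemma 4.2, $\tilde y$ and $\tilde y-w$ satisfy equations of degree at most $D$ with coefficients in $W_\Lambda$, where $2D\Lambda\le i^2C^{j+1}$. Choose $C_0$ so that this is at most $\Lambda_0$.

Lemma 4.3 now applies to (4.6), with $D\le v$ and $V=Cv^2$. It yields

$$8^{i-1}\log2\le\log N+Ci^6+Cv^5\log(vN)\le i^C2^{5i/3},$$

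which is false for large $i$. □

## 5. The Lower Bound.

We fix a curve in the plane and let $a$ run along it at a variable speed. Suprema do not depend on the speed, and integrals are linear in its reciprocal. This lets us move the junction without changing any observation.

**THEOREM 5.1.** *For every countable family of pointwise methods of degree $r_m$ there is a problem (1.2) satisfying Assumption 2.1 on which every member of the family has*

$$\epsilon_n\ge\exp(-\exp(C'n^{2/3})),\qquad n\ge1,$$

*and every member of finite width has*

$$\epsilon_n\ge\exp(-\exp(C'n^{1/2})),\qquad n\ge1.$$

*The constant $C'$ may depend on the member.*

*Proof.* Let $i_0$ be large. For $i\ge i_0$ set

$$\delta_i=2^{-8^i},\qquad\eta_i=\delta_i^{1/8},\qquad h_i=\sum_{l\ge i}\delta_l\le2\delta_i.$$

The only *center* of level $i_0-1$ is $1/2$. Each center $\theta'$ of level $i-1$ has the children

$$\theta'+l\,h_i/\eta_i,\qquad1\le l\le\eta_i^{-2},$$

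and these are the centers of level $i$. A center of level $i+1$ is within $2\delta_i^5$ of its parent.

The *notch* at a center $\theta'$ of level $i\ge i_0$ is the function

$$\min\{\delta_i,\max\{0,2\delta_i-|\theta-\theta'|\}\}.$$

Notches of one level have disjoint supports. Beyond level $i_0$, each is supported where its parent's notch is constant. Let $\gamma_2$ be $h_{i_0}$ minus the sum of all notches, and let $\gamma(\theta)=(\theta,\gamma_2(\theta))$ on $[0,1]$. Then $\gamma_2$ has Lipschitz constant one. For a center $\theta'$ of level $i$ we have $\gamma_2=h_i$ on $\theta'+[3h_i,4h_i]$.

A *density* is a measurable function $\rho:[0,1]\to[1/2,3/2]$ with integral one. It defines the data through

$$a\Big(\int_0^\theta\rho\Big)=\gamma(\theta).$$

These data satisfy the derivative bounds in Assumption 2.1. We write $\Phi_\rho$ for the corresponding map $\Phi$.

A list of instructions produces functions $F(a(t))$, where $F$ depends only on the list. Their integrability and essential suprema do not depend on $\rho$, and

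$$\int_0^1F(a(t))\,dt=\int_0^1F(\gamma(\theta))\rho(\theta)\,d\theta.\tag{5.1}$$

Number the methods $0,1,2,\dots$, with repetitions if needed. Stage $i$ serves the method whose number is the exponent of $2$ in $i$. Put $k_i=k$ if that method has finite width $k$, and $k_i=dj_i$ otherwise. Here $j_i$ is the largest positive integer for which $(j_i,k_i)$ satisfies (4.3). If there is none, put $j_i=k_i=0$. In all cases, $j_i$ consecutive steps of the method use at most $k_i$ earlier functions as arguments.

Let $\mathcal L_i$ be the joint list of instructions executed before stage $i$. Evaluated at $a=(h_is,h_i)$, it is a program in $s$ with at most $i^2$ functions. We construct densities $\rho_i$ and centers $\theta_i$ of level $i$ with the following properties.

1. On the problem with density $\rho_i$, the methods issue the instructions in $\mathcal L_i$.
2. The point $p_i=(\theta_i,0)$ satisfies $\Phi_{\rho_i}(p_i)=0$.
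3. The point $\theta_i/h_i$ is not $(j_i,k_i,\eta_i)$-exposed for this program.

To start, let $\rho_{i_0}=1$. Choose $\theta_{i_0}$ by Theorem 4.5, and choose $x_0$ so that property 2 holds.

In stage $i$, run the designated method for $j_i$ more steps with density $\rho_i$. This defines $\mathcal L_{i+1}$. By Theorem 4.5 some child $\theta_{i+1}$ of $\theta_i$ has property 3 for $\mathcal L_{i+1}$. Since $|p_{i+1}-p_i|\le2\delta_i^5$,

$$|\Phi_{\rho_i}(p_{i+1})|\le C\delta_i^5.\tag{5.2}$$

Let $I_i=\theta_i+[3h_i,4h_i]$. Let $\mathcal V$ be the span of the integrable functions $F\circ\gamma$ computed so far, including the data, restricted to $I_i$. It contains the constants, because $\gamma_2=h_i$ on $I_i$. At $\theta=\theta_i+h_i\sigma\in I_i$ we have $G(\gamma-p_i)=h_ig(\sigma)$. Property 3 therefore implies, for every unit vector $\ell$,

$$\operatorname{dist}_{L^1(I_i)}\big(\ell^TG(\gamma-p_{i+1}),\mathcal V\big)\ge h_i^2\eta_i-Ch_i\delta_i^5\ge2\delta_i^3.\tag{5.3}$$

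Consider the compact convex set

$$\Big\{\int_{I_i}G(\gamma-p_{i+1})\psi\,d\theta\ \Big|\ \|\psi\|_\infty\le\tfrac12,\ \int_{I_i}f\psi\,d\theta=0\text{ for all }f\in\mathcal V\Big\}.$$

By the Hahn–Banach theorem, its support function at $\ell$ is half the distance in (5.3). So it contains the disc of radius $\delta_i^3$ about zero, and by (5.2) it contains $\Phi_{\rho_i}(p_{i+1})$.

Let $\psi_i$ represent this vector, extend it by zero, and set $\rho_{i+1}=\rho_i+\psi_i$. The intervals $I_i$ are disjoint, since all later ones lie in $\theta_i+[0,\delta_i]$. Hence $\rho_{i+1}$ is a density. By construction $\Phi_{\rho_{i+1}}(p_{i+1})=0$. By (5.1) no observation has changed, which gives property 1 and completes the induction.

Let $\rho=1+\sum\psi_i$, $\theta^*=\lim\theta_i$, and $p^*=(\theta^*,0)$. By dominated convergence, $\Phi_\rho(p^*)=0$, and all observations made during the construction are correct for $\rho$. The point $\theta^*$ lies in the flat part of one notch of each level, so $\gamma(\theta^*)=p^*$. Thus Assumption 2.1 holds.

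Let $\phi$ be any function computed by the end of stage $i$. Property 3 with $\ell=(0,1)^T$, together with $|p^*-p_i|\le3\delta_i^5$, gives

$$\|\phi-u_0^*\|_\infty\ge h_i\eta_i-C\delta_i^5\ge\delta_i^2=2^{-2\cdot8^i}.\tag{5.4}$$

Each method is served along an arithmetic progression of stages. At its late stages $j_i\ge c\sqrt i$, and $j_i\ge c_*i/(2k+2)$ if it has width $k$. It therefore completes $n$ steps by a stage $i\le C'n^{2/3}$, or $i\le C'n^{1/2}$ if its width is finite. The assertions follow from (5.4). □

## 6. The Algorithm.

The bound for finite width is attained by Newton's method for $\Phi$, with the pointwise equation solved to increasing accuracy.

**ALGORITHM 6.1.** *Algorithm* `cone_newt`$(p_c,\tau,\tilde u,p_+)$

1. Compute $\xi=a-p_c$ and $\bar I=\{t\mid\xi(t)\in\mathcal C\}$.
2. On $\bar I$, solve (3.1) for $\lambda$ with error at most $\tau$.
3. On $\bar I$, insert the result in (3.2), and in the formula for $G'(\xi)$ obtained by implicit differentiation. Call the results $\tilde u$ and $\tilde M$. Set both to zero off $\bar I$.
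4. Set
$$p_+=p_c-\Big(I+\int_0^1\tilde M\,dt\Big)^{-1}\Big(p_c-x_0-\int_0^1B\tilde u\,dt\Big).$$

**THEOREM 6.1.** *There is $\bar e>0$ such that the following holds whenever Assumption 2.1 is satisfied and $|p_0-p^*|\le\bar e$. With suitable tolerances, Algorithm 6.1 started at $p_0$ is a pointwise method of degree two and finite width, and*

$$\epsilon_n\le\exp(-\exp(cn^{1/2}))\quad\text{for large }n.$$

*With degree $r_m+1$ it can be run with $\tau=0$ and boundedly many steps per iteration. The costates then converge with every q-order below two, and the controls with every r-order below two.*

*Proof.* Let $e=|p_c-p^*|$ and $\tau$ be small, and put $\xi^*=a-p^*$. Assumption 2.1 gives $|\xi_2^*|\le|\xi_1^*|$ and $|\xi_1^*|\ge|t-t^*|/2$. If $|t-t^*|>6e$, the segment from $\xi^*$ to $\xi$ lies in $\mathcal C$, and homogeneity gives $|G''|\le C/|t-t^*|$ on it. At all other times $|\xi|+|\xi^*|\le Ce$. Hence

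$$\|\tilde u-u^*\|_\infty\le C(e+\tau).\tag{6.1}$$

Since $G$ is monotone, the inverse in step 4 is uniformly bounded. Moreover

$$\Big(I+\int_0^1\tilde M\,dt\Big)(p_+-p^*)=\int_0^1\big(B\tilde u+\tilde M(p_c-p^*)-G(\xi^*)\big)\,dt.$$

The integrand is $O(e^2/|t-t^*|+\tau)$ for $|t-t^*|>6e$, and $O(e+\tau)$ elsewhere. Therefore

$$|p_+-p^*|\le C(e^2\log(1/e)+\tau).\tag{6.2}$$

Let $e_l=\bar e^{(3/2)^l}$ and use $\tau=e_l^2$ in iteration $l$. For small $\bar e$, (6.2) gives $|p_l-p^*|\le e_l$.

The right side of (3.1) lies in $[-2,2]$, and $\chi'\ne0$. So a fixed finite table supplies starting values from which the scalar Newton iteration converges quadratically, uniformly in $t$. Iteration $l$ thus takes $O(l+1)$ steps and stores boundedly many functions. The first $l$ iterations take $O(l^2)$ steps, and (6.1) proves the first assertion.

For the second, square (3.1) and clear denominators. This gives an equation of degree $2m-2$ with leading coefficient $|b|^2-\xi_2^2/\xi_1^2>0$. The required root is singled out by $\lambda>0$ and $\operatorname{sgn}(1-\lambda)=\operatorname{sgn}\xi_2$. For $m\ge4$ the degree equals $r_m+1$. For $m=3$, Ferrari's method finds the real roots of the quartic from one real root of a cubic and square roots. Now apply (6.1) and (6.2) with $\tau=0$. □

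## 7. Assumptions.

We first compare the problems with those of [10]. The objective in (1.2) is strongly convex, and the data are Lipschitz continuous in $t$, as in [10, Assumption 2.2]. The terminal cost can be written as a running cost, since $\frac12|x(1)|^2=\frac12|x_0|^2+\int_0^1x^TBu\,dt$.

By (3.2), $u^*(t)$ lies on the smooth part of $\partial K$ for $t\ne t^*$, and

$$|u^*(t)|\ge c|t-t^*|,\qquad|H_u(t)|=|Qu^*(t)-B^T(a(t)-p^*)|\ge c|t-t^*|.$$

So there is one junction, and strict complementarity holds elsewhere, with the linear growth required in [10, Assumption 2.3]. The junction is a passage through the vertex of a nonpolyhedral cone. We make no claim for polyhedral control sets or for data that are smooth in $t$.

Definition 2.1 contains the ingredients of the method in [10], as they apply to (1.2). The projection and $H_u$ are pointwise formulas. A threshold such as $\|\mathcal F\|^{\bar p}$ needs suprema and a scalar computation. The state can be represented by $\dot x$. The costate is constant, so pointwise elimination of the control reduces a linearized boundary value problem to a $2\times2$ system whose coefficients are integrals. Step sizes and barrier parameters are scalars.

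Theorem 5.1 is a statement about local convergence. The family may contain one algorithm started from every rational $p_0$ and from the projection of every vector of polynomials in $a_1$ with rational coefficients. Since $u^*$ is a continuous function of $a_1$, these starting points come arbitrarily close to the solution in the uniform norm.

The model does not allow time shifts or pointwise transcendental functions. It does not allow $t$ itself or indefinite integrals as pointwise arguments. An instruction counts as one step even if its result is needed only on a short interval, so the bounds concern sequential steps and not total work on a mesh. For methods of unbounded width we have not closed the gap between the exponents $1/2$ and $2/3$.

## REFERENCES

[1] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[2] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, arXiv:1408.1422, 2014.

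[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[4] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[5] A. L. Dontchev, W. W. Hager, A. B. Poore, and B. Yang, *Optimality, stability, and convergence in nonlinear control*, Appl. Math. Optim., 31 (1995), pp. 297–326.

[6] W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, Cambridge, 1994. (Contains sharper forms of Lemma 4.1.)

[7] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[8] S. J. Jones, D. Liao-McPherson, and M. M. Nicotra, *A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems*, arXiv:2605.06991, 2026.

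[9] C. Kanzow, I. Ferenczi, and M. Fukushima, *On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity*, SIAM J. Optim., 20 (2009), pp. 297–320.

[10] C. T. Kelley and E. W. Sachs, *Solution of optimal control problems by a pointwise projected Newton method*, SIAM J. Control Optim., 33 (1995), pp. 1731–1757.

[11] A. Khovanskii, *Topological Galois Theory*, Springer, Heidelberg, 2014.

[12] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[13] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

[14] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[15] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

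[16] M. Voorhoeve and A. J. van der Poorten, *Wronskian determinants and the zeros of certain functions*, Indag. Math., 37 (1975), pp. 417–424.
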